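# Unlocked Backpropagation without Convexity using Detuned Waves

Claude

*Autonomous unpublished manuscript*

## Abstract

Pehle and Slotine relax the maximum principle to a finite-speed wave equation. They show that its energy cannot grow when the Hamiltonian is convex in the state and the terminal loss is convex. Nonlinear networks violate this hypothesis, and we give a one-neuron example on which their single-metric relaxation fails for every metric. We then remove both convexity assumptions. Forward and backward waves receive different, explicit impedances that depend only on bounds for second derivatives. Wave energy plus a multiple of the Pontryagin action becomes a global Lyapunov function, and every field approaches the solutions of the exact maximum principle. A nondegenerate solution is asymptotically stable if and only if it is a local minimizer. For almost every input, an open dense set of initial fields converges exponentially to strict local minimizers. In the convex case we obtain an explicit global rate even when no port supplies damping. A discrete version allows arbitrary layer widths and updates the parameters at every tick.

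## 1 Introduction

Backpropagation solves a boundary value problem. The state is given at the input and the costate at the output, and the usual algorithm makes each layer wait for two complete sweeps. Pehle and Slotine [1] replace the sweeps by waves that cross the network in both directions, so that all layers work at once. The equilibria of their wave equation are the solutions of the Pontryagin maximum principle.

It remains to know whether the waves settle. The main theorem of [1], Theorem 2.1, is an energy balance whose dissipation is built from $H_{xx}$, $-H_{\lambda\lambda}$ and the Hessian of the loss. It has a sign when all three are positive semidefinite. In a nonlinear network, however, $H_{xx}$ contains the indefinite term $\lambda^\top\nabla_x^2f$, and the other sources of damping may vanish. Pehle and Slotine ask how to add damping in this situation, and observe that penalizing the state equation destroys finite propagation speed.

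Circuit theory suggests a way forward. A line with active shunt elements still comes to rest if its series resistance is large enough [2, 3]. Here the series resistance is $-H_{\lambda\lambda}$, which is singular for underactuated systems and zero for a network with frozen weights. We show that the missing resistance can be created by the choice of wave variables, without moving any equilibrium.

Our contributions are as follows.

1. **Global convergence without convexity.** An explicit finite-speed relaxation approaches the Pontryagin extremals from every initial field, with no controllability or observability assumption (Theorem 2.4). No choice of a single metric achieves this (Proposition 2.2).
2. **Selection of minimizers.** Among nondegenerate extremals, exactly the local minimizers are asymptotically stable. The others attract meagre sets.
3. **Concurrent learning.** The corresponding discrete scattering iteration has a global Lyapunov function, including at nonlinear, rank-deficient and width-changing junctions (Theorem 3.1).

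## 2 Maximum Principle as Detuned Wave Scattering

We proceed in three steps: (i) extending the energy balance to general wave frames, (ii) choosing a frame, and (iii) stating the convergence theorem. Proofs are in Appendix A.

### 2.1 From the Pontryagin action to a general frame

We minimize $\Phi(x(T))+\int_0^T\ell(x,u,t)\,dt$ subject to $\dot x=f(x,u,t)$ and $x(0)=x_0\in\mathbb R^n$. The reduced Hamiltonian $H(x,\lambda,t)=\min_u(\ell+\lambda^\top f)$ is automatically concave in $\lambda$. Put $y=(x,\lambda)$ and

$$
\nabla^2H=\begin{pmatrix}Q&A^\top\\A&-S\end{pmatrix},\quad
\Omega=\begin{pmatrix}0&I\\-I&0\end{pmatrix},\quad
\mathbb P=\begin{pmatrix}0&I\\I&0\end{pmatrix},\quad
\mathbb J=\begin{pmatrix}-I&0\\0&I\end{pmatrix}.
$$

Dots denote $\partial_t$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(0,T)$, and $|\cdot|$ is the Euclidean or operator norm. The residual, action and phase space are

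$$
r=(r_x,r_\lambda)=\dot y-\Omega\nabla H,\qquad
\mathcal S[y]=\Phi(x(T))+\int_0^T(H-\lambda^\top\dot x)\,dt,
$$

$$
\mathcal X=\{y\in H^1(0,T):\ x(0)=x_0,\ \lambda(T)=\nabla\Phi(x(T))\}.
$$

We give $\mathcal X$ the $H^1$ metric, in which it is complete. An *extremal* is a point of $\mathcal X$ with $r=0$.

The cost of a path is $J[x]=\sup_\lambda\mathcal S[x,\lambda]$. Every control that generates $x$ costs at least $J[x]$. When $r_x=0$, concavity gives $J[x]=\mathcal S[x,\lambda]$, which is the cost of the control attaining the minimum in $H$. An extremal $y^*$ is a *local minimizer* if $J[x]\ge J[x^*]$ for all paths from $x_0$ uniformly close to $x^*$.

A *frame* is a $C^1$ family of $2n\times2n$ matrices $\Theta(t)$ with $\Theta^\top\Omega\Theta=\Omega$. It defines the relaxation

$$
\boxed{\ \partial_\tau y+\mathbb K\,(\partial_ty-\Omega\nabla H)=0,\qquad \mathbb K=\Theta^{-1}\mathbb P\,\Theta,\qquad y(\cdot,\tau)\in\mathcal X.\ }\tag{1}
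$$

Solutions are taken in $C_\tau(H^1)\cap C^1_\tau(L^2)$. The equilibria are exactly the extremals. With $(p,q)=\Theta y$, the waves $w_\pm=(p\pm q)/\sqrt2$ travel at speeds $\pm1$, and rescaling $\tau$ gives any other speed. The single-metric flow of [1] is the case $\Theta=\operatorname{diag}(G^{1/2},G^{-1/2})$.

Because $\Theta$ is symplectic, there are symmetric *port operators* $K,L$ such that

$$
\widehat F:=\Theta\,\Omega\nabla^2H\,\Theta^{-1}+\dot\Theta\Theta^{-1}
=\begin{pmatrix}\widehat A&-L\\-K&-\widehat A^\top\end{pmatrix}.
$$

Fix $\alpha>0$. Following Brayton and Moser [2], we combine the wave energy of the velocity $\partial_\tau y$ with the action:

$$
\mathcal E[y]=\tfrac12\|\Theta r\|^2,\qquad \mathcal V[y]=\mathcal E[y]+\alpha\,\mathcal S[y].
$$

**Proposition 2.1 (Balance in any frame).** *Let $d=(p,q)=\Theta\,\delta y$, where $\delta y\in C_\tau(H^1)\cap C_\tau^1(L^2)$ solves the linearization of (1). Then*

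$$
\frac{d}{d\tau}\tfrac12\|d\|^2=-\big[p^\top q\big]_0^T-\int_0^T(p^\top Kp+q^\top Lq)\,dt.\tag{2}
$$

*The same holds for a difference of two solutions, with all Hessians averaged along the segment joining them. For $\delta y=\partial_\tau y$,*

$$
\frac{d\mathcal V}{d\tau}=-\big[p^\top q\big]_0^T-\int_0^T\big(p^\top(K+\alpha)p+q^\top(L-\alpha)q\big)\,dt.\tag{3}
$$

For a single metric, (2) is Theorem 2.1 of [1]. Its convexity hypothesis cannot simply be dropped.

**Proposition 2.2 (No single metric suffices).** *Let $\dot x=\tanh x$, $x_0=1$, $\ell=0$ and $\Phi(x)=x$. There is exactly one extremal $y^*$. For every $T>0$ and every positive $C^1$ metric $G(t)$, the only solution of the single-metric flow that converges uniformly to $y^*$ is $y\equiv y^*$.*

### 2.2 Detuned waves and port damping

**Assumption (A).** The functions $H,\nabla H,\nabla^2H$ are continuous in $(y,t)$, and $\Phi\in C^2$. For some $M\ge1$ and $a\ge0$,

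$$
|\nabla^2H|,\ |\nabla^2\Phi|\le M,\qquad S\succeq0,\qquad A+A^\top\preceq2aI,\qquad \Phi\ge0,\qquad H(x,0,t)\ge0 .
$$

One may always take $a=M$. The last two conditions say that the costs are nonnegative. Lemma 2.5 below deals with unbounded Hessians.

Set

$$
m=M+1,\qquad \kappa=2a+4\alpha,\qquad g(t)=\max\Big\{4m,\ \frac{2M(1+m^2)}{\alpha}\Big\}\,e^{\kappa(T-t)},
$$

and define the *detuned frame* $(p,q)=\Theta(x,\lambda)$ by

$$
\boxed{\ q=g^{-1/2}(\lambda+mx),\qquad p=g^{1/2}x-\tfrac12q.\ }\tag{4}
$$

Its blocks are scalar and have determinant one, so it is symplectic. Its waves are

$$
w_+\propto x+Z\lambda,\qquad w_-\propto\lambda-Yx,\qquad Z=\frac1{2g+m}>0,\qquad Y=\frac{2g}3-m>0 .
$$

These belong to the family of directional waves introduced in [1]. A single metric has $YZ=1$, whereas here $YZ<1/3$. No Riccati equation is solved, and no extremal has to be known.

**Lemma 2.3 (Ports of the detuned frame).** *For any Hessians obeying the bounds in (A), and hence for averages of such Hessians,*

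$$
K=\frac{Q-m(A+A^\top)-m^2S}{g},\qquad
L=\frac{\kappa-A-A^\top}{2}+(g-m)S-\frac K4 .
$$

*Consequently $|K|\le\alpha/2$ and $L\succeq3\alpha/2$. If $\delta x(0)=0$ and $\delta\lambda(T)=\nabla^2\Phi\,\delta x(T)$, then $d=(p,q)=\Theta\,\delta y$ satisfies $[p^\top q]_0^T\ge|d(T)|^2/(2g(T))$.*

Thus every term of (3) is dissipative, whatever the signs of $Q$ and $\nabla^2\Phi$.

### 2.3 Global convergence and selection of minimizers

A *Jacobi field* along an extremal is a solution of

$$
\dot\xi=A\xi-S\eta,\qquad\dot\eta=-Q\xi-A^\top\eta,\qquad\eta(T)=\nabla^2\Phi\,\xi(T).
$$

A time $t_0\in[0,T)$ is *conjugate* if some nonzero Jacobi field has $\xi(t_0)=0$. The extremal is *nondegenerate* if $0$ is not conjugate.

**Theorem 2.4 (Energy–action balance and global convergence).** *Assume (A) and use the frame (4). Every initial field in $\mathcal X$ generates a unique global solution of (1), and the following hold.*

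1. ***Dissipation.*** *$\mathcal V\ge\mathcal E/3$ on $\mathcal X$, and $d\mathcal V/d\tau\le-\alpha\mathcal E$. In particular $\int_0^\infty\mathcal E\,d\tau\le\mathcal V(0)/\alpha$.*
2. ***Convergence.*** *$\mathcal E(\tau)\to0$, the forward orbit is relatively compact in $H^1$, and all its limit points are extremals. If one of them is nondegenerate, the solution converges to it exponentially in $H^1$.*
3. ***Selection.*** *A nondegenerate extremal is asymptotically stable if and only if it is a local minimizer, and it is then a strict one. Otherwise the initial fields converging to it form a meagre subset of $\mathcal X$.*
4. ***Generic behavior.*** *For almost every $x_0$, every solution converges exponentially to an extremal. For an open dense set of initial fields, that extremal is a strict local minimizer.*
5. ***Convex case.*** *If $Q\succeq0$ and $\nabla^2\Phi\succeq0$ everywhere, then for every $x_0$ the extremal is unique and*
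$$
\mathcal E(\tau)\le3C_*e^{-\alpha\tau/C_*}\mathcal E(0),\qquad C_*=1+16\,\alpha T\,g(0)\,e^{2aT}(1+M+MT).
$$

Part 5 strengthens the conclusion of [1] under its own sign conditions. Those conditions alone give the single-metric flow no decay: its energy is conserved when $H=\Phi=0$. With $\alpha=1/T$, the rate in part 5 is at least $e^{-4aT}$ divided by a polynomial in $M$ and $T$.

**Saturation.** For nonlinear dynamics, $Q$ typically grows with $\lambda$. This can be removed without changing the extremals.

**Lemma 2.5.** *Let $H$ and $\Phi$ have the smoothness in (A), with $S\succeq0$. Suppose that $|H_\lambda|\le C(1+|x|)$ and that, for each $R$, $|H_x|\le C_R(1+|\lambda|)$ on $|x|\le R$. Fix a bounded set of inputs $x_0$. Then some pair $(H^s,\Phi^s)$ satisfying (A) has exactly the same extremals for these inputs, and agrees with $(H,\Phi)$ near them up to additive constants.*

Theorem 2.4 therefore applies to neural ODEs with $C^2$ vector fields of linear growth and arbitrary $C^2$ losses. It also applies to $H=\ell(x)+\lambda^\top f(x)-\sum_i\log\cosh(b_i(x)^\top\lambda)$, with $C^2$ data and $f,b_i$ of linear growth, which describes control-affine systems with smoothly bounded inputs. Minimality in part 3 is proved using $H$ only near the extremal, so it holds for the original cost.

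In the example of Proposition 2.2 we have $S=0$, so the extremal is nondegenerate. Every solution of the saturated detuned flow converges to it exponentially.

## 3 The Discrete Setting: Scattering with Concurrent Parameter Updates

Consider $N$ layers of arbitrary widths, with Hamiltonians $H_k(x_k,\lambda_{k+1},\theta_k)$ for $0\le k<N$. For a network, $H_k=\lambda_{k+1}^\top f_k(x_k,\theta_k)+R_k(x_k,\theta_k)$. The input $x_0$ is fixed. Each node $k\ge1$ stores a forward wave $x_k$ and a backward wave $\mu_k$, which represents $\lambda_k-Y_kx_k$. We take

$$
Y_k=(24M)^{2(N-k)+1}.
$$

**Algorithm 1 (one tick, all layers in parallel).**

1. **Scatter.** Junction $k$ solves $\lambda_{k+1}=\mu_{k+1}+Y_{k+1}\nabla_\lambda H_k$ for $\lambda_{k+1}$. It emits $\hat x_{k+1}=\nabla_\lambda H_k$ and, if $k\ge1$, $\hat\mu_k=\nabla_xH_k-Y_kx_k$.
2. **Loss port.** Set $\hat\mu_N=\nabla\Phi(x_N)-Y_Nx_N$.
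3. **Write.** Set $x_k\leftarrow x_k+\omega(\hat x_k-x_k)$, $\ \mu_k\leftarrow\mu_k+\omega(\hat\mu_k-\mu_k)$, and $\theta_k\leftarrow\theta_k-\omega Y_k^{-1}\nabla_\theta H_k$.

Step 1 is explicit wherever $H_k$ is affine in $\lambda$. The residual energy

$$
\mathcal E_d=\tfrac12\sum_{k=1}^N\big(Y_k|\hat x_k-x_k|^2+Y_k^{-1}|\hat\mu_k-\mu_k|^2\big)+\tfrac12\sum_{k=0}^{N-1}Y_k^{-1}|\nabla_\theta H_k|^2
$$

vanishes exactly when the discrete state, adjoint and parameter stationarity equations hold.

**Theorem 3.1 (Discrete balance).** *Let $H_k$ and $\Phi$ be $C^2$, with Hessians bounded by $M\ge1$. Let $H_k$ be concave in $\lambda$, with $H_k(x,0,\theta)\ge0$ and $\Phi\ge0$. There is an explicit function $\mathcal V_d\ge0$ such that, for $0<\omega\le1/15$ and any initialization, the ticks $j=0,1,\dots$ satisfy*

$$
\mathcal V_d^{\,j+1}\le\mathcal V_d^{\,j}-\tfrac\omega2\,\mathcal E_d^{\,j}.
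$$

**Corollary 3.2.** *Let $f_k,R_k,\Phi$ be $C^2$ and bounded together with their first two derivatives. After a saturation in $\lambda$ that is inactive from some tick onward, the true training loss $J(\theta)$ satisfies $\sum_j|\nabla J(\theta^j)|^2<\infty$.*

The proofs are in Appendix B.

## 4 Physical interpretation

Read $x$ as a voltage and $\lambda+mx$ as a current. The variable $p$ in (4) then measures the voltage behind a resistor $1/(2g(t))$. This resistor grows with depth, so neighboring sections differ by a small positive resistance. That difference is the term $\kappa/2$ in $L$. Since it comes from a change of variables, it leaves the equilibria where they are.

The shunt port $K$ may remain active. Identity (3) moves an amount $\alpha$ of the series dissipation over to it. Wave energy can then grow for a while, as it must when a field leaves a saddle, but only by spending action.

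## 5 Related Work

**Wave and primal–dual relaxations.** The worldsheet, the directional waves and the scattering algorithm are due to [1]. That paper also proves exact convergence of a Riccati-aligned flow for linear–quadratic problems, and reports nonconvex examples numerically. Gernandt and Schaller [4] and van der Schaft [5] formulate primal–dual flows for convex control as port-Hamiltonian systems. Iftime and van der Schaft [6] prove strong convergence of relatively compact orbits for linear dynamics and strictly convex costs. They keep the control as a field and need less smoothness than we do. These analyses rely on monotonicity or linear–quadratic structure, and Theorem 2.4 needs neither.

**Mixed potentials.** Adding a multiple of the potential to the energy of the velocities is the method of Brayton and Moser [2], extended to transmission lines by Brayton and Miranker [3]. Seung [7] gives a related analysis of gradient descent–ascent. The method needs one port to dominate the other, which fails for a single metric when $S=0$ and $Q$ is indefinite. Our contribution is the frame that supplies this domination, together with the global and selection results that follow.

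**Nonconvex optimal control.** Quadratic weights growing exponentially backward in time appear in Krotov's method [8], and the form of $g$ follows that idea. Regularized sweeps [9, 10] have descent guarantees without convexity, but require full forward and backward passes. Time-decomposed Newton methods [11] converge globally using an outer iteration and a controllability assumption.

**Local learning.** Seely and Gould [12] prove convergence of augmented Lagrangian predictive coding for linear networks. Convergence to stationarity is known for delayed-gradient training [13] and for ADMM training [14]. Theorem 3.1 provides a guarantee of that kind for wave scattering, and we claim no better complexity.

**Proof techniques.** Lemma A.2 is modeled on envelope inequalities for splitting methods [15]. The Riccati calibration [16], the cone argument [17] and the use of Sard's theorem [18] are classical.

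## 6 Discussion

A flow that contracts globally has at most one equilibrium, so global contraction cannot describe problems with several extremals. The energy–action balance takes its place. It keeps the local, finite-speed structure of the relaxation and gives it the long-time behavior of a descent method. A natural next step is to begin with the detuned impedances and move toward Riccati-matched ones as the field settles.

## 7 Limitations

Theorem 2.4 requires a twice differentiable reduced Hamiltonian, which excludes ReLU activations and exact bang–bang control. In the nonconvex case the minimizers are local, the rate depends on the limit, and genericity of the initial field is topological. The impedances grow exponentially with the horizon when $a>0$. The discrete constants are conservative and exponential in depth, and the discrete result concerns stationarity on a fixed batch. We report no experiments.

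## References

[1] C. Pehle, J.-J. Slotine. Unlocked backpropagation using wave scattering. arXiv:2602.10461, 2026.

[2] R. Brayton, J. Moser. A theory of nonlinear networks I, II. *Quart. Appl. Math.* 22, 1964.

[3] R. Brayton, W. Miranker. A stability theory for nonlinear mixed initial boundary value problems. *Arch. Rational Mech. Anal.* 17, 1964.

[4] H. Gernandt, M. Schaller. Port-Hamiltonian structures in infinite-dimensional optimal control. arXiv:2406.01087, 2024.

[5] A. van der Schaft. Suboptimal control by primal-dual gradient dynamics. arXiv:2606.18818, 2026.

[6] O. Iftime, A. van der Schaft. Well-posedness and strong convergence of infinite-dimensional port-Hamiltonian primal-dual gradient dynamics. arXiv:2610.16263, 2026.

[7] H. S. Seung. Convergence of gradient descent-ascent analyzed as a Newtonian dynamical system with dissipation. arXiv:1903.02536, 2019.

[8] A. Konnov, V. Krotov. On global methods for the successive improvement of control processes. *Autom. Remote Control* 60, 1999.

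[9] Q. Li, L. Chen, C. Tai, W. E. Maximum principle based algorithms for deep learning. *JMLR* 18, 2018.

[10] X. Liu, J. Frank. Symplectic Runge–Kutta discretization of a regularized forward-backward sweep iteration for optimal control problems. arXiv:1912.07028, 2019.

[11] L. Bhan, M. Mahoney, S. Na. An adaptive, parallel, and inexact Newton method for large-scale nonlinear optimal control. arXiv:2609.33206, 2026.

[12] J. Seely, J. Gould. Augmented Lagrangian predictive coding. arXiv:2605.31022, 2026.

[13] Z. Huo, B. Gu, Q. Yang, H. Huang. Decoupled parallel backpropagation with convergence guarantee. *ICML*, 2018.

[14] J. Zeng, S.-B. Lin, Y. Yao, D.-X. Zhou. On ADMM in deep learning: convergence and saturation-avoidance. *JMLR* 22, 2021.

[15] A. Themelis, P. Patrinos. Douglas–Rachford splitting and ADMM for nonconvex optimization: tight convergence results. *SIAM J. Optim.* 30, 2020.

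[16] H. Maurer, S. Pickenhain. Second-order sufficient conditions for control problems with mixed control-state constraints. *J. Optim. Theory Appl.* 86, 1995.

[17] J. Mallet-Paret, G. Sell. Inertial manifolds for reaction diffusion equations in higher space dimensions. *J. Amer. Math. Soc.* 1, 1988.

[18] P. Cannarsa, C. Sinestrari. *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control.* Birkhäuser, 2004.

## Appendix A. Details of the continuum relaxation

### A.1 The balance and the port operators

**Proof of Proposition 2.1.** Define

$$
\mathcal B=\Omega(\partial_t-\widehat F)=\Omega\,\partial_t+\begin{pmatrix}K&\widehat A^\top\\\widehat A&-L\end{pmatrix}.
$$

Since $\mathbb J\Omega=-\mathbb P$, the linearized equation is $\partial_\tau d=\mathbb J\mathcal Bd$. A difference of solutions obeys the same equation with averaged Hessians. Identity (2) follows from

$$
d^\top\mathbb J\mathcal Bd=-p^\top(\dot q+Kp+\widehat A^\top q)+q^\top(-\dot p+\widehat Ap-Lq)=-\partial_t(p^\top q)-p^\top Kp-q^\top Lq .
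$$

Now let $y\in\mathcal X$ and $d=\Theta\,\partial_\tau y=\mathbb J\Omega\Theta r$. For a variation with $\delta x(0)=0$, integration by parts gives

$$
D\mathcal S[y]\,\delta y=\langle\delta y,\Omega r\rangle=\langle\Theta\,\delta y,\mathbb Jd\rangle .\tag{5}
$$

The Taylor remainder of $\mathcal S$ is

$$
O\big(|\delta x(T)|^2+\|\delta y\|^2+\|\delta\lambda\|\,\|\partial_t\delta x\|\big)=O\big(\|\delta y\|\,\|\delta y\|_{H^1}\big).
$$

For $\delta y=y(\tau+h)-y(\tau)$ this is $o(h)$. Hence every solution satisfies $d\mathcal S/d\tau=\|q\|^2-\|p\|^2$. Adding $\alpha$ times this identity to (2) gives (3). ∎

**Proof of Proposition 2.2.** Here $H=\lambda\tanh x$. Solving forward and then backward gives one extremal, with $x^*,\lambda^*>0$. Thus $Q=\lambda\tanh''x<0$ near it.

For $d=\Theta(y-y^*)$ we have $p(0)=0$, $q(T)=0$ and $L=0$. So (2) reads

$$
\frac d{d\tau}\tfrac12\|d\|^2=-\int_0^T\bar Q\,(x-x^*)^2\,dt,
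$$

where $\bar Q$ is the averaged Hessian. If $y\to y^*$ uniformly, then $\|d\|$ is nondecreasing after some time $\tau_1$ and tends to zero. It therefore vanishes for $\tau\ge\tau_1$. On $[0,\tau_1]$ the derivative of $\|d\|^2$ is bounded in modulus by $C\|d\|^2$, so $d\equiv0$. ∎

**Proof of Lemma 2.3.** By definition, $\partial_t\delta y=\Omega\nabla^2H\,\delta y$ is equivalent to $\dot d=\widehat Fd$. Put

$$
v=g^{1/2}\delta x=p+\tfrac12q,\qquad \tilde A=A+mS,\qquad \tilde Q=Q-m(A+A^\top)-m^2S .
$$

Using $\dot g=-\kappa g$, we obtain

$$
\dot v=(\tilde A-\tfrac\kappa2)v-gSq,\qquad \dot q=-g^{-1}\tilde Qv+(\tfrac\kappa2-\tilde A^\top)q .
$$

The coefficient of $p$ in $\dot q$ gives $K=\tilde Q/g$. The coefficient of $q$ in $\dot p=\dot v-\dot q/2$ is $\tfrac12(\tilde A+\tilde A^\top-\kappa)-gS+K/4$, which gives $L$.

Since $\tilde Q=(I,-mI)\nabla^2H(I,-mI)^\top$, we have $|K|\le M(1+m^2)/g\le\alpha/2$. As $g\ge m$, it follows that $L\succeq2\alpha-\alpha/8\succeq3\alpha/2$.

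At $t=0$ we have $v=0$, so $p^\top q=-|q|^2/2\le0$. At $t=T$,

$$
q=Bv,\qquad p=(I-\tfrac12B)v,\qquad B=\frac{\nabla^2\Phi+m}{g(T)},\qquad \frac1{g(T)}\preceq B\preceq\frac12 .\tag{6}
$$

Hence $p^\top q\ge3|v|^2/(4g(T))$ and $|d(T)|^2\le|v|^2$. ∎

**Proof of Lemma 2.5.** By Gronwall's inequality, choose $R$ such that every path from the given inputs with $|\dot x|\le C(1+|x|)$ stays in $|x|<R$. Let $\chi:\mathbb R^n\to[0,1]$ be smooth, equal to $1$ on the unit ball and zero outside the ball of radius $2$. Put $\tilde H=\chi(x/R)H$ and $\Phi^s=\chi(x/R)\Phi$.

On $|x|\le2R$ we have $|H|\le C'(1+|\lambda|)$, so $|\tilde H_x|\le C''(1+|\lambda|)$ everywhere. Choose $\Lambda$ such that $|\dot\lambda|\le C''(1+|\lambda|)$ and $|\lambda(T)|\le\sup|\nabla\Phi^s|$ imply $|\lambda|<\Lambda$ on $[0,T]$.

Take a smooth convex radial function $\psi$ with bounded Hessian, such that $\psi=0$ on $|\lambda|\le\Lambda$ and $\nabla^2\psi\succeq I$ on $|\lambda|\ge2\Lambda$. Set

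$$
H^s=\chi(\lambda/2\Lambda)\,\tilde H-\nu\,\psi(\lambda),\tag{7}
$$

where $\nu$ bounds the Hessian of the first, compactly supported, term. Then $H^s$ is concave in $\lambda$, and (A) holds after adding constants.

An extremal of $(H^s,\Phi^s)$ has $|\lambda|<\Lambda$, where $H^s=\tilde H$. It therefore has $|x|<R$, where $\tilde H=H$ and $\Phi^s=\Phi$. Conversely, an extremal of $(H,\Phi)$ has $|x|<R$ and hence $|\lambda|<\Lambda$. ∎

### A.2 Existence of the flow and a lower bound

From now on we assume (A) and use the frame (4).

**Lemma A.1.** *Equation (1) has a unique solution for all $\tau\in\mathbb R$ through each point of $\mathcal X$. Its time-$\tau$ maps are homeomorphisms of $\mathcal X$. Identities (2) and (3) hold in integrated form for $d=\Theta\,\partial_\tau y$.*

*Proof.* In wave variables the system is $(\partial_\tau\pm\partial_t)w_\pm=F_\pm(t,w)$, where $F$ and $D_wF$ are continuous and $D_wF$ is bounded. At $t=0$ the boundary condition is $3w_++w_-=\text{const}$.

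At $t=T$, both waves are functions of $v=g^{1/2}x$. By (6) their Jacobians are $(I+B/2)/\sqrt2$ and $(I-3B/2)/\sqrt2$, which are symmetric, bounded and uniformly positive definite. So at each end, either wave is a bi-Lipschitz $C^1$ function of the other, defined on all of $\mathbb R^n$.

On a strip of height $\tau_0<T$, a characteristic traced backward reflects at most once. Integrating along characteristics gives a fixed-point equation for continuous $w$ with Lipschitz constant $O(\tau_0)$, uniformly in the data. Iterating over short strips yields a unique global continuous solution, which depends continuously on the data in the supremum norm. The boundary maps are invertible, so the construction also runs backward in $\tau$.

The same contraction in $C_\tau(L^2)$ solves the linearized system with $L^2$ data. Its solution depends continuously on the data in $L^2$, and on the interior and boundary coefficients in the supremum norm. Integrating the derivative of $|w_\pm|^2$ along characteristics gives (2) for these solutions, in integrated form.

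The quotient $(w(\tau+h)-w(\tau))/h$ solves this linear system with averaged coefficients, which converge locally uniformly as $h\downarrow0$. Its initial value converges in $L^2$ to $\mp\partial_tw_\pm+F_\pm$. Away from the ends this holds because the data lie in $H^1$. On the two end intervals of length $h$, the boundary conditions make the numerator uniformly $o(\sqrt h)$, so these intervals contribute $o(1)$.

Thus $y\in C^1_\tau(L^2)$, and $\partial_\tau y$ solves the linearized system. Equation (1) then gives $y\in C_\tau(H^1)$. Continuous dependence of $\partial_\tau y$ in $L^2$ gives continuous dependence of $y$ in $H^1$. ∎

For a symmetric $C^1$ matrix $\Pi(t)$, write $\operatorname{Ric}(\Pi)=\dot\Pi+\Pi A+A^\top\Pi-\Pi S\Pi+Q$. If $\xi(0)=0$, integration by parts gives

$$
\frac{d^2}{ds^2}\mathcal S[y+s(\xi,\Pi\xi)]=\xi(T)^\top\big(\nabla^2\Phi-\Pi(T)\big)\xi(T)+\int_0^T\xi^\top\operatorname{Ric}(\Pi)\,\xi\,dt,\tag{8}
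$$

with Hessians evaluated at the displaced field. For $\Gamma=2g-m$, definition (4) and Lemma 2.3 give

$$
\Theta(\xi,\Gamma\xi)=(0,\,2g^{1/2}\xi),\qquad\operatorname{Ric}(\Gamma)=-4gL,\qquad\Gamma(T)\ge M.\tag{9}
$$

**Lemma A.2 (The Lyapunov function dominates a true cost).** *For $y\in\mathcal X$, let $\tilde x$ solve*

$$
\dot{\tilde x}=H_\lambda\big(\tilde x,\ \lambda+\Gamma(\tilde x-x),\ t\big),\qquad\tilde x(0)=x_0 .
$$

*Then $\|\tilde x-x\|_\infty\le C\|r\|$, and*

$$
\mathcal V[y]\ge\alpha J[\tilde x]+\tfrac13\mathcal E[y],\qquad J[\tilde x]\ge\frac1{2M}\big\|\dot{\tilde x}-H_\lambda(\tilde x,0,\cdot)\big\|^2.\tag{10}
$$

*Proof.* Put $\xi=\tilde x-x$. Then $|\dot\xi|\le C|\xi|+|r_x|$, which gives the first claim. The field $\tilde y=y+(\xi,\Gamma\xi)$ has $r_x=0$, so $\mathcal S[\tilde y]=J[\tilde x]$. With $e=2g^{1/2}\xi$, equations (5), (8) and (9) give

$$
J[\tilde x]\le\mathcal S[y]+\sqrt{2\mathcal E}\,\|e\|-\tfrac{3\alpha}4\|e\|^2\le\mathcal S[y]+\frac{2\mathcal E}{3\alpha}.
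$$

This is the first inequality in (10). Since $H$ is concave in $\lambda$ with $M$-Lipschitz gradient,

$$
H-\lambda^\top H_\lambda\ge H|_{\lambda=0}+\frac1{2M}\big|H_\lambda-H_\lambda|_{\lambda=0}\big|^2 .
$$

Integrating along $\tilde y$ gives the second. ∎

### A.3 Proof of Theorem 2.4, parts 1 and 2

Part 1 follows from (3), Lemma 2.3 and (10).

By (2) and Lemma 2.3, $d\mathcal E/d\tau\le\alpha\mathcal E$. Therefore

$$
\mathcal E(\tau+1)\le e^\alpha\int_\tau^{\tau+1}\mathcal E\le\frac{e^\alpha}\alpha\big(\mathcal V(\tau)-\mathcal V(\infty)\big)\longrightarrow0 .\tag{11}
$$

Along the forward orbit, (10) bounds both $\|r\|$ and $\|\dot{\tilde x}-H_\lambda(\tilde x,0,\cdot)\|$. Gronwall's inequality bounds $\tilde x$ uniformly, and Lemma A.2 then bounds $x$. Applied backward to $\dot\lambda=-H_x+r_\lambda$ with $\lambda(T)=\nabla\Phi(x(T))$, Gronwall's inequality bounds $\lambda$. Since $\dot y=\Omega\nabla H+r$, the orbit is bounded in $H^1$.

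Any sequence $\tau_j\to\infty$ thus has a subsequence along which $y$ converges uniformly. Because $r\to0$, the derivatives converge in $L^2$ and the limit is an extremal. The orbit is therefore relatively compact, and its limit set is connected.

Suppose that a limit point $y^*$ is nondegenerate. The derivative at $y^*$ of

$$
y\longmapsto\big(r,\ x(0)-x_0,\ \lambda(T)-\nabla\Phi(x(T))\big)
$$

is injective. By variation of constants it is an isomorphism $H^1\to L^2\times\mathbb R^{2n}$. Hence

$$
\|y-y^*\|_{H^1}^2\le C\,\mathcal E[y]\qquad\text{for }y\in\mathcal X\text{ near }y^*.\tag{12}
$$

So $y^*$ is an isolated extremal, and by connectedness it is the whole limit set.

The function $W=\mathcal V-\alpha\mathcal S[y^*]$ decreases to zero. As $y^*$ is a critical point of $\mathcal S$, (12) gives $W\le C\mathcal E$ for large $\tau$. Then $dW/d\tau\le-(\alpha/C)W$, and (11) and (12) give exponential convergence. ∎

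### A.4 Proof of Theorem 2.4, part 3

Let $y^*$ be nondegenerate. We prove three implications. They close into a cycle because, by Baire's theorem, the basin of an asymptotically stable point is not meagre.

**(a) If there is no conjugate time, $y^*$ is a strict local minimizer.** The matrix Jacobi field $(\xi,\eta)$ with $\xi(T)=I$ has $\xi(t)$ invertible on $[0,T]$. So $\eta\xi^{-1}$ solves $\operatorname{Ric}(\Pi)=0$ with $\Pi(T)=\nabla^2\Phi$. By continuous dependence, for small $\varepsilon>0$ there is a symmetric solution on $[0,T]$ of

$$
\operatorname{Ric}(\Pi)=\varepsilon I,\qquad\Pi(T)=\nabla^2\Phi-\varepsilon I .
$$

For a uniformly small variation $\xi$ with $\xi(0)=0$, (8) and continuity of the Hessians give

$$
J[x^*+\xi]\ge\mathcal S[y^*+(\xi,\Pi\xi)]\ge J[x^*]+\tfrac\varepsilon4\|\xi\|^2 .
$$

**(b) A local minimizer is asymptotically stable.** For $y\in\mathcal X$ near $y^*$, the path $\tilde x$ is uniformly close to $x^*$. By (10) and (12),

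$$
\mathcal V[y]-\mathcal V[y^*]\ge\tfrac13\mathcal E[y]\ge c\,\|y-y^*\|^2_{H^1}.
$$

Since $\mathcal V$ is continuous and nonincreasing, $y^*$ is stable. It is an isolated extremal, so part 2 shows that it attracts nearby fields.

**(c) If there is a conjugate time $t_0\in(0,T)$, the basin is meagre.** Evaluate $\mathcal B$ at $y^*$. Let $\mathcal D\subset H^1$ consist of the fields $\Theta\,\delta y$ with $\delta x(0)=0$ and $\delta\lambda(T)=\nabla^2\Phi\,\delta x(T)$. Green's formula is

$$
\langle k,\mathcal Bd\rangle-\langle\mathcal Bk,d\rangle=\big[k^\top\Omega d\big]_0^T,\tag{13}
$$

and the right side vanishes for $k,d\in\mathcal D$. By nondegeneracy, $\mathcal B^{-1}:L^2\to\mathcal D$ is bounded, and it is symmetric on $L^2$. Identity (2) and Lemma 2.3 give

$$
\langle\mathbb Jh,(\mathcal B+\alpha)h\rangle\le-\tfrac\alpha2\|h\|^2\qquad(h\in\mathcal D).\tag{14}
$$

So $\mathcal B+\alpha:\mathcal D\to L^2$ is injective, and hence bijective by variation of constants. Define a bounded quadratic form on $L^2$ by

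$$
\mathcal N(d)=\tfrac12\|d\|^2+\tfrac\alpha2\langle\mathbb Jd,\mathcal B^{-1}\mathbb Jd\rangle .
$$

*Step 1: $\mathcal N$ decreases on differences of nearby solutions.* Let $d=(p,q)=\Theta(y^1-y^2)$, where both solutions stay in a small closed ball $U$ around $y^*$. The averaged Hessians are then within $\varepsilon$ of those at $y^*$, with $\varepsilon\to0$ as $U$ shrinks. So $\|\mathbb J\partial_\tau d-\mathcal Bd\|\le C\varepsilon\|d\|$. Moreover, $d$ meets the condition defining $\mathcal D$ exactly at $0$, and up to $C\varepsilon|d(T)|$ at $T$.

Put $k=\mathcal B^{-1}\mathbb Jd$, so that $\|k\|+|k(T)|\le C\|d\|$. By (13),

$$
\frac d{d\tau}\tfrac12\langle\mathbb Jd,\mathcal B^{-1}\mathbb Jd\rangle=\langle k,\mathbb J\partial_\tau d\rangle=\|q\|^2-\|p\|^2+O(\varepsilon)\big(\|d\|^2+|d(T)|^2\big).
$$

By (2) and Lemma 2.3,

$$
\frac d{d\tau}\tfrac12\|d\|^2\le\tfrac\alpha2\|p\|^2-\tfrac{3\alpha}2\|q\|^2-\frac{|d(T)|^2}{2g(T)} .
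$$

For $U$ small enough, these combine to

$$
\frac d{d\tau}\mathcal N(d)\le-\tfrac\alpha4\|d\|^2 .\tag{15}
$$

*Step 2: $\mathcal N$ takes a negative value.* Take a nonzero Jacobi field $(\xi,\eta)$ with $\xi(t_0)=0$, and reset both components to zero on $[0,t_0)$. Then $\xi\in H^1$, $\xi(T)\ne0$, and $\dot\xi=A\xi-S\eta$ almost everywhere. Integrating $\partial_t(\xi^\top\eta)$ over $[t_0,T]$ gives

$$
\xi(T)^\top\nabla^2\Phi\,\xi(T)+\int_0^T(\xi^\top Q\xi+\eta^\top S\eta)\,dt=0 .\tag{16}
$$

Let $\zeta$ solve the linear terminal value problem

$$
\dot\zeta+Q\xi+A^\top\zeta=\Gamma(\dot\xi-A\xi+S\zeta),\qquad\zeta(T)=\nabla^2\Phi\,\xi(T).
$$

Put $k=\Theta(\xi,\zeta)\in\mathcal D\setminus\{0\}$ and $b=\mathcal Bk\ne0$. Then $b=\Omega\Theta(\rho,\Gamma\rho)$ with $\rho=\dot\xi-A\xi+S\zeta$. By (9) the second component of $b$ vanishes, so $\mathbb Jb=-b$. Integration by parts and (16) give

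$$
\langle k,b\rangle=\xi(T)^\top\nabla^2\Phi\,\xi(T)+\int_0^T(\xi^\top Q\xi+2\zeta^\top S\eta-\zeta^\top S\zeta)\,dt=-\int_0^T(\zeta-\eta)^\top S(\zeta-\eta)\,dt\le0 .
$$

Let $h=(\mathcal B+\alpha)^{-1}b\ne0$. By (14), $\langle h,b\rangle=-\langle\mathbb Jh,b\rangle>0$. Since $k=h+\alpha\mathcal B^{-1}h$,

$$
2\alpha\,\mathcal N(\mathbb Jh)=\alpha\langle h,k\rangle=\langle b-\mathcal Bh,k\rangle=\langle k,b\rangle-\langle h,b\rangle<0 .
$$

By density, $\mathcal N(d_0)<0$ for some $d_0\in C_c^\infty(0,T)$.

*Step 3: conclusion.* Let $\mathcal W\subset\mathcal X$ be the closed set of fields whose forward orbits stay in $U$. For $y\in\mathcal W$ and $s\ne0$, the field $y+s\Theta^{-1}d_0$ lies in $\mathcal X$. Suppose that it also lies in $\mathcal W$.

By (15), the difference of the two solutions satisfies $\mathcal N(d)\le s^2\mathcal N(d_0)<0$ for all $\tau\ge0$. Hence $\|d\|$ is bounded away from zero, and (15) forces $\mathcal N(d)\to-\infty$. This contradicts the boundedness of $U$.

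Thus $\mathcal W$ is nowhere dense. The basin of $y^*$ lies in the union of the preimages of $\mathcal W$ under the integer-time maps. These maps are homeomorphisms, so the basin is meagre. ∎

### A.5 Proof of Theorem 2.4, parts 4 and 5

**Part 4.** For $z\in\mathbb R^n$, solve $\dot y=\Omega\nabla H$ backward from $y(T)=(z,\nabla\Phi(z))$, and let $\Psi(z)=x(0)$. The map $\Psi:\mathbb R^n\to\mathbb R^n$ is $C^1$. Extremals correspond to points of $\Psi^{-1}(x_0)$, and they are nondegenerate exactly when $D\Psi$ is invertible there.

By Sard's theorem, the critical values of a $C^1$ map $\mathbb R^n\to\mathbb R^n$ have measure zero. For every other $x_0$, all extremals are nondegenerate, hence isolated and countably many. Part 2 gives exponential convergence of every solution. By part 3, the basins of the strict local minimizers are open, and the complement of their union is meagre. Baire's theorem shows that the union is dense.

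**Part 5.** An extremal $y^*$ exists by part 2. For $y\in\mathcal X$, put $(\xi,\eta)=y-y^*$, $D=\|y-y^*\|_\infty$ and $\rho=\|r\|_{L^1}$. With averaged Hessians,

$$
\dot\xi=A\xi-S\eta+r_x,\qquad\dot\eta=-Q\xi-A^\top\eta+r_\lambda .
$$

Integrating $\partial_t(\xi^\top\eta)$ gives

$$
\Delta:=\xi(T)^\top\nabla^2\Phi\,\xi(T)+\int_0^T(\xi^\top Q\xi+\eta^\top S\eta)\,dt=\langle r_\lambda,\xi\rangle+\langle r_x,\eta\rangle\le D\rho .
$$

If $0\preceq P\preceq M$, then $|Pz|^2\le Mz^\top Pz$. Variation of constants and Cauchy–Schwarz therefore bound each of $\|\xi\|_\infty$ and $\|\eta\|_\infty$ by $e^{aT}\big(\sqrt{M(1+T)\Delta}+\rho\big)$. Inserting $\Delta\le D\rho$ and using Young's inequality,

$$
D\le4e^{2aT}(1+M+MT)\,\rho .
$$

In particular, the extremal is unique.

The action is convex in $x$ and concave in $\lambda$. Hence

$$
\mathcal S[y]\le\mathcal S[x^*,\lambda]+\langle r_\lambda,\xi\rangle\le\mathcal S[y^*]+D\rho,\qquad J[\tilde x]\ge\mathcal S[\tilde x,\lambda^*]\ge\mathcal S[y^*].
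$$

From (4) and $g\ge4m$ we get $|\Theta^{-1}|^2\le2g$, so $\rho^2\le4Tg(0)\mathcal E$. Together with (10), this shows that $W=\mathcal V-\alpha\mathcal S[y^*]$ satisfies $\mathcal E/3\le W\le C_*\mathcal E$ on all of $\mathcal X$. The stated bound follows from $dW/d\tau\le-\alpha\mathcal E$. ∎

## Appendix B. Details of the discrete scattering iteration

**Proof of Theorem 3.1.** The junction equation is the stationarity condition of the strongly concave problem

$$
G_k(x_k,\theta_k,\mu_{k+1})=\max_\lambda\Big(H_k(x_k,\lambda,\theta_k)-\frac{|\lambda-\mu_{k+1}|^2}{2Y_{k+1}}\Big).
$$

It has a unique solution, and $G_k$ is $C^2$ by the implicit function theorem. Define

$$
\mathcal S_d=\Phi(x_N)+\sum_{k=0}^{N-1}G_k-\sum_{k=1}^N\Big(\mu_k^\top x_k+\frac{Y_k}2|x_k|^2\Big),\qquad\mathcal V_d=\mathcal E_d+\tfrac34\mathcal S_d .
$$

The gradients of $\mathcal S_d$ in $x_k$, $\mu_k$ and $\theta_k$ are $\hat\mu_k-\mu_k$, $\hat x_k-x_k$ and $\nabla_\theta H_k$.

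Use the scaled variables $u_k=Y_k^{1/2}x_k$, $v_k=Y_k^{-1/2}\mu_k$ and $\vartheta_k=Y_k^{1/2}\theta_k$. One tick adds $\omega e$ to $(u,v,\vartheta)$, where

$$
e=(e_u,e_v,e_\vartheta)=(\nabla_v\mathcal S_d,\ \nabla_u\mathcal S_d,\ -\nabla_\vartheta\mathcal S_d),\qquad\mathcal E_d=\tfrac12|e|^2=\tfrac12|\nabla\mathcal S_d|^2 .
$$

*The Hessian.* Write $z=(x_k,\theta_k)$, $Y'=Y_{k+1}$, $H=H_k$ and $P=(I-Y'H_{\lambda\lambda})^{-1}$, so that $0\prec P\preceq I$. Differentiating the junction equation gives

$$
G_{\mu\mu}=\frac{P-I}{Y'},\qquad G_{\mu z}=PH_{\lambda z},\qquad G_{zz}=H_{zz}+Y'H_{z\lambda}PH_{\lambda z}.
$$

After scaling, the first block is $P-I$. The second has norm at most $1/24$, and the third at most $1/24+1/576$. The scaled Hessian of $\Phi$ has norm at most $1/24$. The functions $G_0,\dots,G_{N-1},\Phi$ depend on disjoint variables. Hence

$$
\nabla^2\mathcal S_d=\begin{pmatrix}-I&-I&0\\-I&-D&0\\0&0&0\end{pmatrix}+\Delta,\qquad0\preceq D\preceq I,\qquad|\Delta|\le\tfrac18 .
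$$

In particular $|\nabla^2\mathcal S_d|\le3$. Averages of this Hessian have the same form.

*Descent.* Expanding $\nabla\mathcal S_d$ and $\mathcal S_d$ along the step gives

$$
\mathcal E_d^{j+1}-\mathcal E_d^j\le\omega\Big(-|e_u|^2-|e_v|^2-e_u^\top(I+D)e_v+\tfrac18|e|^2\Big)+\tfrac92\omega^2|e|^2,
$$

$$
\mathcal S_d^{j+1}-\mathcal S_d^j\le\omega\big(2e_u^\top e_v-|e_\vartheta|^2\big)+\tfrac32\omega^2|e|^2 .
$$

In $\mathcal V_d$ the cross terms combine to $e_u^\top(\tfrac12-D)e_v\le\tfrac14(|e_u|^2+|e_v|^2)$. Therefore

$$
\mathcal V_d^{j+1}-\mathcal V_d^j\le\omega\big(-\tfrac58+\tfrac{45}8\omega\big)|e|^2\le-\tfrac\omega2\mathcal E_d^j .
$$

*Lower bound.* Keep $\mu$ and $\theta$ fixed. Starting from $\tilde x_0=x_0$, let $\tilde x_{k+1}$ be the state that junction $k$ emits at $\tilde x_k$. Then $\lambda_{k+1}=\mu_{k+1}+Y_{k+1}\tilde x_{k+1}$, and concavity gives

$$
\mathcal S_d(\tilde x,\mu,\theta)=\Phi(\tilde x_N)+\sum_k\big(H_k-\lambda_{k+1}^\top\nabla_\lambda H_k\big)\ge0 .
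$$

The function $\mathcal S_d$ is $\tfrac78$-strongly concave in $u$, so

$$
0\le\mathcal S_d(\tilde x,\mu,\theta)\le\mathcal S_d(x,\mu,\theta)+\tfrac47|\nabla_u\mathcal S_d|^2\le\mathcal S_d(x,\mu,\theta)+\tfrac87\mathcal E_d .
$$

Thus $\mathcal V_d\ge\mathcal E_d/7\ge0$. ∎

**Proof of Corollary 3.2.** Add constants so that $R_k,\Phi\ge0$. Choose $C$ with $|\nabla\Phi|\le C$ and $|\nabla_xH_k|\le C(1+|\lambda|)$. Put $\Lambda_N=C+1$ and $\Lambda_k=C(1+\Lambda_{k+1})+1$. Apply the saturation (7) to each $H_k$, with $\Lambda>\max_k\Lambda_k$. The resulting $H_k^s$ obey the same gradient bound and satisfy the hypotheses of Theorem 3.1 for some $M$. Hence $\sum_j\mathcal E_d^j<\infty$.

The costates computed by the junctions satisfy

$$
\lambda_k-\nabla_xH^s_k=(\mu_k-\hat\mu_k)+Y_k(\hat x_k-x_k)=O(\sqrt{\mathcal E_d}),
$$

with $\nabla\Phi$ in place of $\nabla_xH_k^s$ when $k=N$. From some tick onward these errors are at most $1$. Backward induction then gives $|\lambda_k|\le\Lambda_k$, so the saturation is inactive.

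From that tick, $(x,\lambda)$ satisfies the true forward and adjoint recursions up to errors $O(\sqrt{\mathcal E_d})$. These finitely many recursions are uniformly Lipschitz for bounded costates. Therefore

$$
\nabla_{\theta_k}J=\nabla_\theta H_k+O(\sqrt{\mathcal E_d})=O(\sqrt{\mathcal E_d}),
$$

which is square summable over the ticks. ∎
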